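# Exact Posterior Contraction of Bayesian Fusion under Heavy-Tailed Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed priors on successive differences are a common tool for estimating a piecewise constant mean. Song and Cheng proved that, with $s$ change points among $n$ observations, the squared error of such a fusion posterior is at most an unspecified multiple of $s\log n$. We determine the worst-case error, including its constant, for a class of fusion priors that contains the $t$, horseshoe and heavy-tailed spike-and-slab priors. For a $t$ prior with $\nu$ degrees of freedom and scale $\tau$, and for $s$ even or diverging, it equals
$$(1+o(1))\,\sigma^2 s\{2\nu\log(1/\tau)+\tfrac12\log(n/s)\}.$$
This holds when $\tau\le(s/n)^\gamma$ with $\gamma>\max\{1,1/2+1/\nu\}$, and that threshold cannot be lowered. With a hyperprior on $\tau$, $t$ fusion attains the minimax order $s\log(n/s)$ without knowing $s$. A slab that grows like $|x|^{1/2}$ near the origin brings the constant arbitrarily close to the smallest value possible for any procedure.

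## 1 Introduction

Many high dimensional parameters are ordered in time or space and change value at only a few positions. The fused lasso [17] exploits this structure by penalizing successive differences. Bayesian fusion places independent shrinkage priors on those differences instead.

We study the Gaussian mean model
$$y_i=\theta_i^*+\sigma^*\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with independent standard normal $\varepsilon_i$ and unknown $\sigma^*$. Write $\vartheta_i=\theta_i-\theta_{i-1}$ and $G^*=\{i:\vartheta_i^*\ne0\}$. We suppose $|G^*|\le s$, where $s\ge1$ and $s/n\to0$. For $s\ge2$, the minimax squared error has order $\sigma^{*2}s\log(n/s)$ [6].

Song and Cheng [16, Theorem 2.1] showed that heavy-tailed fusion priors with a very small scale give posterior squared error $O(\sigma^{*2}s\log n)$. Banerjee [1] obtained the same order for the horseshoe, and Banerjee and Shen [2] extended $t$ fusion to graphs. The order $s\log(n/s)$ is known for priors that select a partition explicitly; see Liu, Martin and Shen [13] and the general frameworks [3, 7]. These results leave the constant unspecified. For sparse normal means, Song [15] showed that the tail index of a shrinkage prior governs the constant in the contraction bound, and that the minimax constant can be approached. In that model the posterior factorizes over coordinates given the scale, which a fusion posterior does not.

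In this work we replace the bound of [16] by a formula, with matching upper and lower bounds. The formula holds for a much wider range of scales, and we find the exponent at which that range ends. It also shows how much the $t$ and horseshoe priors lose against the best possible procedure, and which fusion prior removes the loss. We know of no published result that identifies the contraction constant of a fusion prior.

Section 2 gives the main theorem and its consequences for the choice of prior. Section 3 treats unknown $s$, and Section 4 discusses what remains open. The Appendix contains the proofs.

We write $a_n\prec b_n$ for $a_n/b_n\to0$, and $a_n\asymp b_n$ when the ratio stays between positive constants. The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the $L_2$ and $L_1$ norms. Limits of posterior probabilities hold in probability, and hence in $L_1$, under (1).

## 2 Bayesian fusion via heavy-tailed shrinkage

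### 2.1 Bayesian modeling

As in [16], we take, independently,
$$\sigma^2\sim\text{Inverse-Gamma}(a_\sigma,b_\sigma),\qquad \theta_1/\sigma\sim f_\theta,\qquad \vartheta_i/\sigma\sim F\quad(2\le i\le n).\tag{2}$$
Here $a_\sigma,b_\sigma$ are fixed, and $f_\theta$ is a fixed bounded, continuous, positive density. The law $F$ depends on $n$. We split it into a central part and a slab,
$$F(dx)=\frac{F_0(dx)+\lambda(x)\,dx}{1+\|\lambda\|_1}.$$
The split is a device for the analysis, and $F$ itself may have a smooth density. We assume that there are constants $u>0$, $c_0\ge1$ and a sequence $0<\delta\le\sqrt{s/n}$ with the following properties.

**(P1)** $F_0$ is a symmetric probability on $[-\delta,\delta]$ with variance at most $\delta^{4+u}$.

**(P2)** $\lambda$ is even and positive, and for all $x,x'$,
$$\frac{\lambda(x')}{\lambda(x)}\le c_0\max\{\rho^{1/2},\rho^{-c_0}\},\qquad \rho=\frac{\delta+|x'|}{\delta+|x|}.$$

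**(P3)** $\lambda(0)\le\delta^{1+u}$, $\ \lambda(1)\ge\delta^{c_0}$ and $\|\lambda\|_1\to0$.

Condition (P1) limits the drift of $\theta$ over a block of length $n/s$. Condition (P2) lets the slab decay at most polynomially and grow at most like a square root.

### 2.2 Posterior contraction of Bayesian fusion

Define
$$R_n=s\Big\{2\log\frac1{\lambda(1)}+\frac12\log\frac ns\Big\},\qquad \underline\pi_\theta=\inf_{|x|\le2|\theta_1^*|/\sigma^*+1}f_\theta(x).$$

**Theorem 2.1 (Exact posterior contraction).** *Assume (P1)–(P3), $R_n\prec n$ and $\sigma^*\asymp1$. Fix $\zeta\in(0,1)$.*

*(i) If $|G^*|\le s$ and*
$$\sum_i\log(1+|\vartheta_i^*|)\prec n,\qquad \log(1/\underline\pi_\theta)\prec R_n,\tag{3}$$
*then*
$$\pi\big(\|\theta-\theta^*\|^2\ge(1+\zeta)\sigma^{*2}R_n\mid y\big)\to0.$$

*(ii) If $s$ is even or $s\to\infty$, there is a sequence $\theta^*$ satisfying the assumptions of (i) for which*
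$$\pi\big(\|\theta-\theta^*\|^2\le(1-\zeta)\sigma^{*2}R_n\mid y\big)\to0.$$

*If $\sigma$ is fixed at $\sigma^*$ and $\theta_1$ has the flat prior $f_\theta\equiv1$, both parts hold and (3) can be dropped.*

No minimal jump size or spacing is assumed. The worst case consists of isolated spikes. Informally, fitting a spike takes two jumps, which costs $\lambda(1)^2$. The jumps must also cancel to within $\sqrt{s/n}$, which costs that factor again. The posterior therefore misses spikes whose squared height is somewhat below $2\sigma^{*2}R_n/s$, and there is room for $s/2$ of them.

We say that $F$ has *tail index $\nu$ and scale $\tau$* if its density is $\tau^{-1}f_1(x/\tau)$, where $f_1$ is fixed, even and nonincreasing on $(0,\infty)$, and $f_1(x)\asymp x^{-1-\nu}$ for $x\ge1$. This covers the $t_\nu$ prior and, with $\nu=1$, the horseshoe. Put
$$\gamma_\nu=\max\{1,\ 1/2+1/\nu\}.$$

**Corollary 2.1.** *Let $F$ have tail index $\nu$ and scale $\tau\le(s/n)^\gamma$ for a fixed $\gamma>\gamma_\nu$, and let $s\log(1/\tau)\prec n$. Then Theorem 2.1 holds with*
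$$R_n=s\{2\nu\log(1/\tau)+\tfrac12\log(n/s)\}.$$

The concentration condition of [16] forces $\tau\prec n^{-1-1/\nu}$, so the corollary covers every scale allowed there. For a Cauchy prior and bounded $s$, that condition needs $\tau\prec n^{-3}$, while ours needs only $\tau\le n^{-\gamma}$ with $\gamma>3/2$. Condition (3) allows jumps as large as $e^{o(n/s)}$, where [16] requires a polynomial bound. In three respects we assume more than [16]: the slab is regular, $\sigma^*\asymp1$, and the condition on $\theta_1^*$ has $o$ in place of $O$.

### 2.3 Choice of the prior

The corollary favors a large scale. The next result shows that the scale cannot be pushed past the exponent $\gamma_\nu$.

**Proposition 2.1 (Critical scale).** *Let $F$ have tail index $\nu$ and scale $\tau\to0$, with $n\tau^{1/\gamma_\nu}\ge1$. Let $\theta^*=0$ and $\sigma^*\asymp1$. For every $\zeta>0$,*
$$\pi\big(\|\theta-\theta^*\|^2\le\sigma^{*2}n\tau^{1/\gamma_\nu+\zeta}\mid y\big)\to0.$$

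If $\tau=(s/n)^\gamma$ with $0<\gamma<\gamma_\nu$, the error thus exceeds the minimax order by a power of $n/s$.

This also bears on the empirical tuning rule of [16], which gives $\tau\asymp n^{-1/2-1/\nu}\sqrt{\log n}$. For $\nu\le2$, Corollary 2.1 covers the rule whenever $n^{c}\le s\prec n/\log n$ for some $c>0$. For $\nu=4$, the value used in the simulations of [16], the rule gives squared error at least $n^{1/4-o(1)}$ even for a constant signal.

As a benchmark for constants, we record the classical sparse-spike lower bound [5, 10] in the form needed here.

**Proposition 2.2.** *Let $s$ be even or $s\to\infty$, and fix $\zeta>0$. For any estimator $\hat\theta$, including a draw from any posterior,*
$$\liminf_n\ \sup_{|G^*|\le s}\Pr\big(\|\hat\theta-\theta^*\|^2\ge(1-\zeta)\sigma^{*2}s\log(n/s)\big)>0.$$

If $\lambda$ is nonincreasing on $[0,\infty)$, then (P3) gives $\lambda(1)\le\sqrt{s/n}$, so $R_n\ge\frac32s\log(n/s)$. To approach the constant $1$, the slab must dip at the origin, as the nonlocal priors of Johnson and Rossell [9] do; see [14] for their use in fusion. Take $F_0$ to be the point mass at zero and
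$$\lambda(x)=\delta^{1/2+u}(\delta+|x|)^{1/2}(1+|x|)^{-2}.\tag{4}$$
Then (P1)–(P3) hold, and $\delta=\sqrt{s/n}$ gives $R_n=(1+u+o(1))\,s\log(n/s)$.

| Prior | Range | Limit of $R_n/\{s\log(n/s)\}$ | Infimum |
|---|---|---|---|
| $t_\nu$, $\nu\ge2$, scale $(s/n)^\gamma$ | $\gamma>1$ | $2\nu\gamma+1/2$ | $2\nu+1/2$ |
| $t_\nu$, $\nu\le2$, scale $(s/n)^\gamma$ | $\gamma>1/2+1/\nu$ | $2\nu\gamma+1/2$ | $\nu+5/2$ |
| Horseshoe, scale $(s/n)^\gamma$ | $\gamma>3/2$ | $2\gamma+1/2$ | $7/2$ |
| Point mass and Cauchy slab of weight $(s/n)^\gamma$ | $\gamma>1/2$ | $2\gamma+1/2$ | $3/2$ |
| Point mass and slab (4) | $u>0$ | $1+u$ | $1$ |

## 3 Bayesian fusion with an unknown number of blocks

The priors in the table depend on $s$. We now mix over an index $m\in\{1,\dots,\bar s\}$, where $\bar s\prec n$ is arbitrary. Given $m$, we use (2) with one of two specifications.

**(a)** $F$ has tail index $\nu$ and scale $(m/n)^\gamma$ with $\gamma>\gamma_\nu$, and $\pi(m)\propto e^{-m}$. This is a discrete version of the Beta hyperprior of [15].

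**(b)** $F_0$ is the point mass at zero, the slab $\lambda_m$ is (4) with $\delta=(m/n)^{(1+u)/2}$, and $\pi(m)\propto e^{-m}(1+\|\lambda_m\|_1)^{n-1}$.

**Theorem 3.1 (Adaptation).** *Let $\sigma^*\asymp1$. For every sequence $1\le s\le\bar s$, the conclusions of Theorem 2.1 hold with*
$$R_n=(2\nu\gamma+\tfrac12)\,s\log(n/s)\ \text{ under (a)},\qquad R_n=(1+\tfrac32u+u^2)\,s\log(n/s)\ \text{ under (b)}.$$

Hence $t$ and horseshoe fusion attain the minimax order adaptively, with a data-independent prior and the ordinary likelihood. Prior (b) comes arbitrarily close to the bound of Proposition 2.2.

With known variance and $f_\theta\equiv1$, part (i) holds along all sequences, so it is uniform in $s\le\bar s$ and in $\theta^*$. A diagonal argument then gives a sequence $u_n\to0$, depending only on $\bar s$, for which (b) attains the constant $1$.

## 4 Final remarks

Under (P1)–(P3), the worst-case error of a fusion posterior depends on the prior only through $\lambda(1)$. The shape of the prior near zero matters because it limits how large $\lambda(1)$ may be. The nearly optimal prior (4) expects roughly $n^{3/4}s^{1/4}$ jumps when $u$ is small, far more than the truth has.

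We have not treated the boundary exponent $\gamma=\gamma_\nu$. For bounded odd $s$ we prove the upper bound but do not claim that it is exact. The results are first-order asymptotics, and the ranking in the table need not hold at moderate sample sizes.

## A Appendix

The proof of Theorem 2.1 has two main parts. We compute prior masses by the transfer operator method of statistical mechanics, using a Hardy-type inequality. We then remove the noise by a Peierls-type deletion of short blocks. The observation that blocks tied to a true change point carry little noise comes from [6]; see also [18]. The lower bound on the marginal likelihood and the testing step follow [8], and Proposition 2.1 uses the prior mass argument of [4].

**Conventions.** For $x\in\mathbb R^n$, let $\nabla_ix=x_i-x_{i-1}$. Let $k(x)$ be the number of jumps of $x$, and $\|x\|_B$ its norm on a set $B$ of sites. Put
$$H=\log(1/\delta),\qquad \ell=n/s,\qquad p=\lambda(1).$$
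Throughout, $n$ is large. The positive constants $C,c$ may depend on the fixed parameters and on the constant $M$ below. Dependence on the integer $K$ below is shown by writing $C_K$. By (P2), (P3) and $n\delta^2\le s$,
$$R_n\asymp sH,\qquad p\le1,\qquad \lambda\ge e^{-CH}\text{ on }[-1,1],\qquad x\log(en/x)\le2xH+s\quad(x>0).\tag{5}$$
In particular $\log n\le3sH$.

We often use the following *counting bound*. Consider sequences of at most $Cs$ positive integers with sum at most $CsH$. Their number, and the product of the terms of any one of them, are at most $H^{O(s)}$. This follows from $\sum_{E\ge1}e^{-E/H}\le H$ and $E\le He^{E/H}$. We also use a consequence of [11, Lemma 1]:
$$\Pr(\chi_d^2>2d+3x)\le e^{-x}\qquad(x>0).\tag{6}$$

Let $\mathsf P_0$ be the unit mass at zero, and define a measure on $\mathbb R^n$ by
$$\mu(d\xi)=d\xi_1\prod_{i=2}^n(\mathsf P_0+\lambda)(d\nabla_i\xi).$$
Given the jump set, the block levels of $\xi$ have Lebesgue density $\prod_{\text{jumps}}\lambda(\nabla_i\xi)$. For a center $g\in\mathbb R^n$, write $h=\xi-g$ and
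$$\mathcal B_g(t)=\{\xi:k(\xi)H+\|h\|^2\le t\},\qquad \Gamma(g)=\prod_{i=2}^n\frac{\lambda(1\vee|\nabla_ig|)}{p}.$$

**Lemma A.1.** *Let $W_1=0$, and let $W$ have independent increments with law $F_0$. Put $\bar W_1=0$. Set $\bar W_i=W_i$ if $|W_i-\bar W_{i-1}|>H^{1/4}\delta$, and $\bar W_i=\bar W_{i-1}$ otherwise. Let $N=k(\bar W)$. Then $\|W-\bar W\|^2\le sH^{1/2}$, the jumps of $\bar W$ are uniformly $o(1)$, and*
$$\mathbb E\exp(uNH^{5/4}/2)\le2e^s.$$

*Proof.* Only the last claim needs proof. For $t=uH/\delta$, condition (P1) gives
$$\mathbb Ee^{\pm t\nabla_iW}=\mathbb E\cosh(t\nabla_iW)\le1+\delta^{2+u}e^{t\delta}=1+\delta^2.$$
Prescribe the signs of the first $j$ jumps of $\bar W$. Multiply each increment of $W$ by the sign prescribed for the next jump; these multipliers are predictable. If the prescribed jumps occur, the signed sum exceeds $jH^{1/4}\delta$ at the $j$th jump. The exponential supermartingale inequality and a union over signs give $\Pr(N\ge j)\le2^j\exp(s-ujH^{5/4})$. Summing over $j$ proves the claim. ∎

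Let $\phi(x)=e^{-x^2/(2H)}$ and $1\le z\le\delta^{-u/2}$. Define operators on $L_2(\mathbb R)$ by
$$(\mathsf T_Df)(x)=\phi(x)\Big\{(\phi f)(x-D)+z\int\lambda(D+x'-x)(\phi f)(x')\,dx'\Big\}.$$
Integrating over $h_n,\dots,h_1$ in turn gives
$$\int z^{k(\xi)}e^{-\|h\|^2/H}\,d\mu=\langle\phi,\mathsf T_{\nabla_2g}\cdots\mathsf T_{\nabla_ng}\phi\rangle.\tag{7}$$

**Lemma A.2.** *(i) We have $\|\mathsf T_0\|\le1+\delta^2$ and $\|\mathsf T_D\|\le e^{CH}\lambda(1\vee|D|)/p$. Hence, for every $g$,*
$$\int\delta^{-uk(\xi)/2}e^{-\|h\|^2/H}\,d\mu\le\Gamma(g)\,e^{C(k(g)+s)H}.\tag{8}$$

*(ii) Let $z=1$. Then $\|\mathsf T_D\|\le2$. For real $d\ge1$, put $v_d(x)=(1+\sqrt d\,|x|)^{1/2}\phi(x)$ and $t=\lceil d/4\rceil-1$. Then*
$$\|\mathsf T_0^tv_d\|\le CHe^{\delta^2t}d^{-1/4}.$$

*Proof.* Since $\delta(\delta+|x-x'|)\le(\delta+|x|)(\delta+|x'|)$, conditions (P2) and (P3) give
$$\lambda(x'-x)\le c_0\delta^u(\delta+|x|)^{1/2}(\delta+|x'|)^{1/2}.$$
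Let $U=1+\delta^2-\phi^2$, so that $\phi^2/U\le\min\{\delta^{-2},(e^{x^2/H}-1)^{-1}\}$. Splitting the range at $|x|=\delta$ and $|x|=\sqrt H$ shows that
$$\int(\delta+|x|)\,\phi^2/U\le CH^2.$$
By Cauchy–Schwarz,
$$|\langle f,(\mathsf T_0-\phi^2)f\rangle|\le C\delta^{u/2}H^2\int Uf^2\le\tfrac14\int Uf^2.$$
So the self-adjoint operator $\mathsf T_0$ has spectrum in $[-\frac12,1+\delta^2]$, and
$$1+\delta^2-\mathsf T_0\ge\tfrac34U.\tag{9}$$

The shift part of $\mathsf T_D$ has norm $e^{-D^2/(4H)}\le H^C\lambda(1\vee|D|)/p$. For the integral part, (P2) gives $\lambda(D+x)\le e^{CH}(1+|x|)^{c_0}\lambda(1\vee|D|)$, and we take the Hilbert–Schmidt norm. This proves (i).

For $z=1$, Young's inequality gives $\|\mathsf T_D\|\le1+\|\lambda\|_1\le2$. Next, $\phi^2/(U+1/d)\le\min(d,H/x^2)$, and so $\int v_d^2/(U+1/d)\le CH^2\sqrt d$. For $\|f\|=1$, Cauchy–Schwarz, (9) and the spectral theorem yield
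$$\langle v_d,\mathsf T_0^tf\rangle^2\le CH^2\sqrt d\int(U+1/d)(\mathsf T_0^tf)^2\le CH^2\sqrt d\sup_{-1/2\le\alpha\le1+\delta^2}\alpha^{2t}(1+\delta^2+1/d-\alpha).$$
The supremum is at most $Ce^{2\delta^2t}/d$. ∎

A *stretch of type $d$* is a set of $\lceil d/4\rceil$ consecutive sites on which $g$ is constant.

**Lemma A.3.** *Let $k(g)\le2s$ and $1=t_0<\dots<t_{q+1}=n+1$, with $q\le2s$. Suppose each interval $[t_j,t_{j+1})$ begins with a stretch of type $d_j^+$ and ends with one of type $d_{j+1}^-$, the two sharing at most one site. For $1\le j\le q$, let $\kappa_j\ge1$ and*
$$D_j\ge\max\{|\nabla_{t_j}g|,\ (d_j^-)^{-1/2},\ (d_j^+)^{-1/2}\}.$$
*Then*
$$\mu\big\{\|h\|^2\le MsH,\ |\nabla_{t_j}\xi|\ge D_j/\kappa_j\text{ for }1\le j\le q\big\}\le H^{Cs}(d_0^+d_{q+1}^-)^{-1/4}\prod_{j=1}^q\frac{\kappa_j^{c_0}\lambda(D_j)}{(d_j^-d_j^+)^{1/4}}.$$

*Proof.* Bound the indicator of $\|h\|^2\le MsH$ by $e^{Ms-\|h\|^2/H}$, and use (7) with $z=1$. At the cut $t_j$ the atom is excluded. If $x,x'$ are the values of $h$ on its two sides, then $D_j/\kappa_j\le|\nabla_{t_j}\xi|\le D_j+|x|+|x'|$. By (P2), the kernel at the cut is therefore at most
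$$c_0\kappa_j^{c_0}\lambda(D_j)\,v_{d_j^-}(x)\,v_{d_j^+}(x').$$
At the two ends use $\phi\le v_d$. The integral now factorizes over the intervals. Apply Lemma A.2(ii) to the two stretches in each interval, and bound the remaining operators by their norms. The factors $1+\delta^2$, $e^{\delta^2t}$ and $2$ contribute at most $e^{Cs}$ in total. ∎

Let $g$ have $q\le2s$ jumps, at $t_1<\dots<t_q$, and block lengths $d_0,\dots,d_q$. Put $m_j=d_{j-1}\wedge d_j$, $\bar m_j=d_{j-1}\vee d_j$ and $D_j=|\nabla_{t_j}g|\vee m_j^{-1/2}$. Define
$$\Phi_j=\frac{(1\vee D_j^{-2})\lambda(D_j)}{(m_j\bar m_j)^{1/4}},\qquad V(g)=(d_0d_q)^{-1/4}\prod_{j=1}^q\Phi_j,$$
and the small neighborhood $\mathcal N(g)=\{\xi:k(\xi)\le q,\ \|h\|^2\le11s,\ |h_1|\le1\}$.

**Lemma A.4.** *(i) $\mu(\mathcal N(g))\ge C^{-s}V(g)$, and $V(g)\ge\ell^{-1/2}\Gamma(g)e^{-CqH-s}$.*

*(ii) $\mu(\mathcal B_g(MsH))\le H^{Cs}(\ell^{1/4}/p)^q\,V(g)$.*

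*Proof.* (i) Move the $j$th jump of $g$ to the right by an integer in $[0,D_j^{-2})$. There are at least $1\vee D_j^{-2}$ choices, and the order of the jumps is kept because $D_j^{-2}\le m_j$. Then add $a_j\in[-d_j^{-1/2},d_j^{-1/2}]$ to the $j$th level. The resulting $\xi$ has $\|h\|^2\le5q+1$ and lies in $\mathcal N(g)$.

Its $j$th jump $X_j$ satisfies $|X_j|\le3D_j$, so $\lambda(X_j)\ge c\lambda(D_j)(1\wedge|X_j|/D_j)^{1/2}$. Take the $a_j$ independent and uniform. If $D_j\ge4m_j^{-1/2}$, then $|X_j|\ge D_j/2$. Otherwise $X_j/D_j$ has density at most $2$. In both cases $\mathbb E\log(1\wedge|X_j|/D_j)\ge-C$, so Jensen's inequality gives
$$\mathbb E\prod_j\lambda(X_j)\ge C^{-s}\prod_j\lambda(D_j).$$
Multiplying by the number of positions and by the volume $\prod_j2d_j^{-1/2}$ proves the first bound. The second follows from (5) and $\prod_jd_j\le\ell^{q+1}e^s$.

(ii) For $\xi$ in the ball, let $I_j$ be the union of the two blocks of $g$ adjacent to $t_j$. Let $E_j$ be $\lceil1+\|h\|_{I_j}^2\rceil$ plus the number of jumps of $\xi$ inside $I_j$. Then $\sum_jE_j\le CsH$. By the counting bound we may fix $(E_j)$.

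Call $j$ *strong* if $m_j|\nabla_{t_j}g|^2\ge64E_j$. For such $j$ put $n_j=\lceil16E_j/D_j^2\rceil$, so that $n_j-1<m_j/4$. Among the $n_j$ sites on each side of the jump, one has $|h_i|\le D_j/4$. Between these two sites $\xi$ changes by at least $D_j/2$. Hence there is $t_j'$ with
$$|t_j'-t_j|\le n_j-1,\qquad |\nabla_{t_j'}\xi|\ge D_j/(2E_j).$$
There are at most $33E_j(1\vee D_j^{-2})$ choices of $t_j'$.

Fix these positions, and let $g'$ be $g$ with each strong jump moved to $t_j'$. Then $\|g-g'\|^2\le16\sum_jE_j\le CsH$, and the $j$th block of $g'$ has length greater than $d_j/2$. Apply Lemma A.3 with center $g'$, cuts $t_j'$, $\kappa_j=2E_j$, and the original block lengths as types. After summing over the positions, the mass is at most
$$H^{Cs}(d_0d_q)^{-1/4}\prod_{j\text{ strong}}\Phi_j.$$

If $j$ is not strong, then $m_j^{-1/2}\le D_j\le8E_j^{1/2}m_j^{-1/2}$. Since $\lambda(m_j^{-1/2})\ge cp\,m_j^{-1/4}$, we get $\Phi_j\ge cE_j^{-C}p\,\bar m_j^{-1/4}$. Also $\bar m_j^{1/4}/p\ge1$ for every $j$. The mass is therefore at most $H^{Cs}V(g)\prod_j(\bar m_j^{1/4}/p)$. Finally, $\sum_j\bar m_j\le2n$ gives $\prod_j\bar m_j\le\ell^qe^{2s}$. ∎

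The next two lemmas control the noise. Fix an integer $K\ge4$. Call $(g,\xi)$ *admissible* if $g$ has at most $s/K$ jumps outside $G^*$ and $\xi\in\mathcal B_g(MsH)$.

For such a pair, cut $\{1,\dots,n\}$ into *segments* at $G^*$, at the points $1+j\lfloor\ell\rfloor$, at the jumps of $g$, and at every $K$th jump of $\xi$. The other jumps of $\xi$ divide each segment into at most $K$ *pieces*. There are $O(s)$ pieces in all, and $h$ is constant on each.

Let $d(i)\in[1,\ell]$ be the distance from site $i$ to the nearest integer outside its segment. The *relative length* of a piece $b$ with first site $i$ is $|b|/d(i)$. In each segment take the largest $\eta\in\{K^{-2},K^{-4},\dots,K^{-2K-2}\}$ such that no relative length lies in $[\eta K^{-2},\eta)$. Such an $\eta$ exists by the pigeonhole principle. A piece is *major* if its relative length is at least $\eta$, and *minor* otherwise. Write $h=h^{\rm maj}+h^{\rm min}$ accordingly, and let $r$ be the number of minor pieces.

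The first and last pieces of a segment are major. So a maximal run of minor pieces lies between major pieces $b^-$ and $b^+$ of the same segment. Let the run start at $i$ and have $x$ sites, and put $d=d(i)$. Since $d(\cdot)$ is 1-Lipschitz, $x\le\eta(d+x)/K$ and $d\le|b^-|(1+1/\eta)$. It follows that
$$x\le2\eta d/K,\qquad |b^\pm|\ge\eta d/2,\qquad x\le4|b^+|/K.\tag{10}$$

**Lemma A.5.** *(i) There is an event $\Omega$ with $\Pr(\Omega)\to1$, not depending on $s$ or the prior, on which $(\|\varepsilon\|^2-n)^2\le n\sqrt{\log n}$ and*
$$\langle\varepsilon,v\rangle^2\le C(jH+s)\|v\|^2\qquad\text{whenever }j\ge1\text{ and }k(v)\le j.$$

*(ii) There is an event $\Omega_K\subset\Omega$ with $\Pr(\Omega_K)\to1$ on which $|\langle\varepsilon,h^{\rm maj}\rangle|\le CsH/\sqrt K$ for all admissible pairs.*

*Proof.* (i) The first claim is Chebyshev's inequality. For $1\le j<n$, the vectors with at most $j$ jumps lie in at most $(en/j)^j$ subspaces of dimension $j+1$. Apply (6) with $x=3j\log(en/j)$, take a union bound, and use (5).

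(ii) Put $\eta'=K^{-2K-3}$. In each half of each segment, group the sites into *cells* by the value of $\lfloor\log d(i)/\log(1+\eta')\rfloor$. There are at most $C_KsH$ cells, and the cell containing $i$ has at most $1+\eta'd(i)$ sites. Let $\tilde h$ equal $h^{\rm maj}$ on cells contained in a single piece, and zero elsewhere.

On a major piece $b$ we have $d(\cdot)\le2K^{2K+2}|b|$. At most two cells meet $b$ without lying in it, so at most $4|b|/K$ of its sites are set to zero. Hence $\|h^{\rm maj}-\tilde h\|^2\le4MsH/K$. This difference has $O(s)$ jumps, so on $\Omega$ its inner product with $\varepsilon$ is at most $CsH/\sqrt K$ in absolute value.

The segments are determined by at most $(M+1)s/K$ free positions. By (5), there are at most $\exp(CsH/K+s)$ possibilities. Given the segments, $\tilde h$ has $O(s)$ jumps, all at cell boundaries. Thus $\tilde h$ lies in one of $\exp\{CsH/K+o(sH)\}$ deterministic subspaces of dimension $O(s)$. By (6), with probability tending to one, the projections of $\varepsilon$ on all of them have squared norm at most $CsH/K$. Cauchy–Schwarz completes the proof. ∎

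**Lemma A.6.** *If $g$ has at most $s/K$ jumps outside $G^*$ and $t\le MsH$, then*
$$\int_{\mathcal B_g(t)}\delta^{-ur}e^{-\|h^{\rm maj}\|^2/2}f_\theta(\xi_1)\,d\mu\le e^{CsH/K}H^{C_Ks}\int_{\mathcal B_g(2t)}e^{-\|h\|^2/2}f_\theta(\xi_1)\,d\mu.$$

*Proof.* Obtain $\xi'$ from $\xi$ by giving each run of minor pieces the level of its right neighbor $b^+$. Then $\xi_1'=\xi_1$ and $k(\xi')\le k(\xi)$. By (10),
$$\|\xi'-g\|^2\le(1+4/K)\|h^{\rm maj}\|^2.\tag{11}$$
In particular $\xi'\in\mathcal B_g(2t)$.

We compare the densities of $\xi$ and $\xi'$. Consider a run of $j\le K$ pieces. Let $x_1,\dots,x_j$ be the values of $h$ on them, and $x_0,x_{j+1}$ its values on $b^-,b^+$. Since $g$ is constant on the segment, the jumps $\Delta_l=x_{l+1}-x_l$, $0\le l\le j$, are replaced by their sum $\Delta$.

The largest $|\Delta_l|$ is at least $|\Delta|/(K+1)$. For that jump, (P2) gives $\lambda(\Delta_l)\le C_K\lambda(\Delta)(1+|\Delta_l|/\delta)^{1/2}$. For the others, $\lambda(\Delta_l)\le c_0\delta^{1+u}(1+|\Delta_l|/\delta)^{1/2}$. Put $\omega=d^{-1/2}\ge\delta$, with $d$ as in (10). Then
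$$1+|\Delta_l|/\delta\le\frac{(\omega+|x_l|)(\omega+|x_{l+1}|)}{\omega\delta}.$$
Multiply these bounds and use $\delta^j(\omega\delta)^{-(j+1)/2}\omega=(\delta/\omega)^{(j-1)/2}\le1$. This gives
$$\prod_{l=0}^j\lambda(\Delta_l)\le C_K\,\delta^{uj}\lambda(\Delta)\Big(1+\frac{|x_0|}\omega\Big)^{1/2}\Big(1+\frac{|x_{j+1}|}\omega\Big)^{1/2}\prod_{l=1}^j(\omega+|x_l|).$$
By (10), $|x_0|/\omega\le C_K\|h\|_{b^-}$ and $|x_{j+1}|/\omega\le C_K\|h\|_{b^+}$. A minor piece $b$ has $|b|\le d$, so its factor $\omega+|x_l|$ is at most $|b|^{-1/2}(1+\|h\|_b)$. Now multiply over all runs and apply the counting bound. The density of $\xi$ is at most that of $\xi'$ times
$$H^{C_Ks}\,\delta^{ur}\prod_{b\text{ minor}}|b|^{-1/2}.$$

The vector $\xi$ is determined by $\xi'$, by the number of minor pieces to be inserted at each jump of $\xi'$, and by their lengths and levels. The numbers can be chosen in at most $(K+1)^{Ms}$ ways. The levels of $\xi'$ are exactly the remaining levels of $\xi$, so there is no Jacobian. Insert the factor $e^{Ms-\|h^{\rm min}\|^2/H}\ge1$. Each minor piece then contributes at most
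$$\sum_{1\le l\le\ell}l^{-1/2}\int e^{-lx^2/H}\,dx\le CH^{3/2}.$$
There are $O(s)$ minor pieces, and (11) finishes the proof. ∎

### Proof of Theorem 2.1

Write $\theta/\sigma=\xi+W$, with $W$ as in Lemma A.1 and $\xi_1\sim f_\theta$. Given $W$, the increments of $\xi$ are independent with laws proportional to $\mathsf P_0(dx)+\lambda(x+\nabla_iW)\,dx$. This reproduces (2).

Let $Q$ be the joint prior of $(\sigma,W,\xi)$ multiplied by $(1+\|\lambda\|_1)^{n-1}$. Let $P$ be the law of $W$, and write $k=k(\xi)$. By (P2),
$$C^{-k}Q_\circ\le Q\le C^kQ_\circ,\qquad Q_\circ=\pi(d\sigma)\,P(dW)\,f_\theta(\xi_1)\,\mu(d\xi).$$
Put
$$\beta=\sigma^*/\sigma,\qquad g=\theta^*/\sigma-\bar W,\qquad w=W-\bar W.$$
Then $(\theta-\theta^*)/\sigma=h+w$ and $k(g)\le s+N$. The likelihood ratio $\Lambda$ against the truth satisfies
$$\log\Lambda=-n\psi(\beta)-\tfrac12(\beta^2-1)(\|\varepsilon\|^2-n)+\beta\langle\varepsilon,h+w\rangle-\tfrac12\|h+w\|^2,\tag{12}$$
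where $\psi(\beta)=(\beta^2-1)/2-\log\beta\ge(\beta-1)^2/2$. For $M\ge4$ define
$$Y=kH+NH^{5/4}+\|h\|^2+n(\beta-1)^2,\qquad A_M=\{Y\le MsH\},$$
$$\Lambda_0=e^{-n\psi(\beta)-\|h\|^2/2},\qquad Z=\int_{A_{2M}}\Lambda_0\,dQ_\circ.$$
On $A_{2M}$ we have $N=o(s)$ and $\beta=1+o(1)$. There, both $\|h+w\|^2$ and $\|\theta-\theta^*\|^2/\sigma^{*2}$ equal $\|h\|^2+o(sH)$. Let $\Gamma^*=\Gamma(\theta^*)$. The jumps of $\bar W$ are smaller than $1$, so (P2) gives $\Gamma(g)=e^{O(s)}\Gamma^*$ whenever $|\beta-1|\le1/2$.

*Step 1: the marginal likelihood.* On $A_{2M}$, the two random terms in (12) have mean zero and variance $O(sH)$. Apply Jensen's inequality under the probability $\Lambda_0\,dQ_\circ/Z$ on $A_{2M}$, and then Chebyshev's inequality. With probability tending to one,
$$\int\Lambda\,dQ\ge e^{-o(sH)}Z.\tag{13}$$
Next restrict the integral defining $Z$ to $|\beta-1|\le n^{-1/2}$, $N\le sH^{-1/4}$ and $\xi\in\mathcal N(g)$. This set lies in $A_4$. The first two restrictions have prior probability at least $cn^{-1/2}$, by Lemma A.1. Lemma A.4(i) and (3) give
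$$Z\ge\Gamma^*e^{-CsH},\tag{14}$$
with $C$ independent of $M$.

*Step 2: the variance.* By (3) and (P2), $\Gamma^*\ge e^{-o(n)}$. The total mass of $Q$ is $e^{o(n)}$. So (13) and (14) give $\int\Lambda\,d\pi\ge e^{-o(n)}$ with probability tending to one.

Let $\hat\Psi$ be the fraction of $i\le n/2$ with $|y_{2i}-y_{2i-1}|\le\sqrt2\sigma^*$, and let $\Psi(\beta)=\Pr(|\varepsilon_1|\le\beta)$. Under the truth, $\hat\Psi\to\Psi(1)$. Under a parameter with $k\le\alpha n$, the mean of $\hat\Psi$ is within $3\alpha+\delta$ of $\Psi(\beta)$. Moreover $\pi(k>\alpha n)\le2^n\|\lambda\|_1^{\alpha n}\le e^{-n}$ for fixed $\alpha>0$. Given $\epsilon>0$, choose $\alpha$ small. Hoeffding's inequality gives
$$\mathbb E\Big[1\{|\hat\Psi-\Psi(1)|\le\alpha\}\int_{|\beta-1|>\epsilon}\Lambda\,d\pi\Big]\le e^{-cn}.$$
Hence $\pi(|\beta-1|>\epsilon_n\mid y)\to0$ for some $\epsilon_n\to0$.

No other step uses the first condition in (3) or the integrability of $f_\theta$. This step is omitted when $\sigma$ is known, which accounts for the last sentence of the theorem.

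*Step 3: localization.* Let $|\beta-1|\le\epsilon_n$ and $J=(k+N+s)H$. On $\Omega$, the first two terms of (12) sum to at most $-n(\beta-1)^2/4+o(J)$.

By Lemma A.5(i), there is $C_1$ such that $\|h\|^2>C_1J$ implies $\beta\langle\varepsilon,h\rangle\le\|h\|^2/8$ on $\Omega$. For such $h$, use $\|h+w\|^2\ge\|h\|^2/2-\|w\|^2$ and integrate out $\langle\varepsilon,w\rangle$. The last two terms of (12) then contribute at most $e^{-\|h\|^2/8+o(J)}$. For $\|h\|^2\le C_1J$, their exponential moment is $\exp\{(\beta^2-1)\|h+w\|^2/2\}=e^{o(J)}$. In both cases,
$$\mathbb E[1_\Omega\Lambda]\le\exp\{uJ/4-c\|h\|^2-n(\beta-1)^2/4\}.$$
Integrate over $\xi$ by (8) and over $W$ by Lemma A.1. For a small $c>0$,
$$\mathbb E\Big[1_\Omega\int_{|\beta-1|\le\epsilon_n}e^{cY}\Lambda\,dQ\Big]\le\Gamma^*e^{CsH},\tag{15}$$
with $c,C$ independent of $M$. By (13)–(15) and Markov's inequality, $\pi(A_M^c\mid y)\to0$ for large $M$. Fix such an $M$ with $MsH\ge2R_n$.

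*Step 4: removing the noise.* We claim that, for deterministic sets $B\subset A_M$,
$$\int_B\Lambda_0\,dQ_\circ\le e^{-csH}Z\text{ for some }c>0\quad\Longrightarrow\quad\pi(B\mid y)\to0.\tag{16}$$
For fixed $K$, all pairs $(g,\xi)$ arising in $A_M$ are admissible. On $\Omega_K$, the second term of (12) is $o(sH)$, and $|\langle\varepsilon,h^{\rm maj}\rangle|\le CsH/\sqrt K$. Integrating out $\langle\varepsilon,h^{\rm min}+w\rangle$ gives
$$\mathbb E[1_{\Omega_K}\Lambda]\le\exp\{-n\psi(\beta)-\|h^{\rm maj}\|^2/2+CsH/\sqrt K+o(sH)\}.$$
For fixed $(\sigma,W)$, the section of $A_M$ is a ball $\mathcal B_g(t)$, and $\mathcal B_g(2t)$ lies in the section of $A_{2M}$. Lemma A.6 therefore yields
$$\mathbb E\Big[1_{\Omega_K}\int_{A_M\cap\{r>sK^{-1/4}\}}\Lambda\,dQ\Big]\le Z\exp\{(-uK^{-1/4}+CK^{-1/2}+o(1))sH\}.$$

If $r\le sK^{-1/4}$, apply Lemma A.5(i) to $h^{\rm min}$, which has at most $2r$ jumps and vanishes when $r=0$. Integrating out only $\langle\varepsilon,w\rangle$, we get
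$$\mathbb E[1_{\Omega_K}\Lambda]\le\Lambda_0\exp\{(CK^{-1/8}+o(1))sH\}.$$
For $K$ large, the two bounds give $\mathbb E[1_{\Omega_K}\int_B\Lambda\,dQ]\le e^{-c'sH}Z$ with $c'>0$. Together with (13), this proves (16).

*Step 5: part (i).* Fix $(\sigma,W)$ for which the section of $A_M$ is nonempty. Then $k(g)\le(1+o(1))s$, and $\mathcal N(g)$ lies in the section of $A_{2M}$. Since $(\ell^{1/4}/p)^s=e^{R_n/2}$, Lemma A.4 gives
$$\mu(\mathcal B_g(MsH))\le e^{R_n/2+o(sH)}\mu(\mathcal N(g)).$$
On $\mathcal N(g)$ we have $e^{-\|h\|^2/2}f_\theta(\xi_1)\ge e^{-o(sH)}$. Integrating over $(\sigma,W)$, we obtain
$$\int_{A_M\cap\{\|h\|^2\ge(1+\zeta/2)R_n\}}\Lambda_0\,dQ_\circ\le e^{-\zeta R_n/4+o(sH)}Z.$$
Part (i) follows from (16).

*Step 6: part (ii).* Let $s'=\lfloor s/2\rfloor$ and $\zeta'=\zeta/3$, and define $a>0$ by $a^2=2(1-\zeta')R_n/s$. Put $\theta_i^*=\sigma^*a$ at the sites $i_j=\lfloor jn/(s'+1)\rfloor$, $1\le j\le s'$, and $\theta_i^*=0$ elsewhere. This signal satisfies (3).

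Let $x=\xi+\bar W=h+\theta^*/\sigma$ and $\mathcal P=\{j:|x_{i_j}|\ge1\}$. On $A_M$ we have $\|x\|^2\le CsH$ and
$$\|h\|^2\ge(s'-|\mathcal P|)(\beta a-1)^2\ge(s'-|\mathcal P|)a^2-o(sH).\tag{17}$$

Fix $(\sigma,W)$ and $\mathcal P$. The windows $I_j=\{i:|i-i_j|\le\ell/3\}$ are disjoint. By the counting bound we may also fix $E_j=\lceil1+\|x\|_{I_j}^2\rceil$. Discard those $j\in\mathcal P$ for which $\bar W$ is not constant on $I_j$ or $E_j>\ell/40$. Their number is at most $N+CsH/\ell$, which is $o(s)$ because $sH\prec n$.

For each remaining $j$, one of the $4E_j$ sites on each side of $i_j$ has $|x_i|\le1/2$. So on each side, $\xi$ has a jump of size at least $1/(8E_j)$ at one of $4E_j$ positions. Apply Lemma A.3 with center $-\bar W$, these cuts, and $D=1$. Use type $1$ on the sides facing $i_j$ and type $\ell/2$ on the outer sides. At the two ends of the sequence use type $\ell/2$ if $N=0$ and type $1$ otherwise; the latter loses at most $\ell^N=e^{o(sH)}$. The part of the section of $A_M$ with the given $\mathcal P$ thus has $\mu$-mass at most
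$$e^{o(sH)}\ell^{-1/2}(p^2\ell^{-1/2})^{|\mathcal P|}=e^{o(sH)}\ell^{-1/2}e^{-|\mathcal P|R_n/s}.$$

On the other hand, $\mu(\mathcal N(-\bar W))\ge\ell^{-1/2}e^{-o(sH)}$ by Lemma A.4(i). On this set $|\xi_1|\le1$ and $\|h\|^2\le s'a^2+o(sH)$, so it lies in the section of $A_{2M}$. Combining these bounds with (17) gives
$$\int_{A_M\cap\{|\mathcal P|\ge\zeta's'\}}\Lambda_0\,dQ_\circ\le Ze^{o(sH)}\sum_{|\mathcal P|\ge\zeta's'}e^{|\mathcal P|(a^2/2-R_n/s)}\le e^{-csH}Z.$$
By (16), the posterior concentrates on $A_M\cap\{|\mathcal P|<\zeta's'\}$. There (17) gives $\|h\|^2\ge\{(1-\zeta')^2-o(1)\}R_n$, since $2s'/s\to1$. As $(1-\zeta')^2>1-\zeta$, part (ii) follows. ∎

### Proof of Corollary 2.1

Let $f$ be the density of $F$, and take $\delta=\tau^{1/(2\gamma)}\le\sqrt{s/n}$. Put $\tilde\lambda=\min\{f,f(\delta)\}$ and $q=\|\tilde\lambda\|_1$. Then
$$\tilde\lambda(x)\asymp\tau^\nu(\delta+|x|)^{-1-\nu},\qquad q\asymp(\tau/\delta)^\nu\to0.$$
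Set $\lambda=\tilde\lambda/(1-q)$, and let $F_0$ have density $(f-\tilde\lambda)/(1-q)$, which vanishes outside $[-\delta,\delta]$. Condition (P2) is immediate, and $\lambda(1)\asymp\tau^\nu$.

With $\epsilon=\gamma-\gamma_\nu$, we have $\lambda(0)\le C\delta^{1+2\nu\epsilon}$. The variance of $F_0$ is at most
$$C(\tau^2+\tau^\nu\delta^{2-\nu})\log(1/\tau)\le C(\delta^{4+4\epsilon}+\delta^{4+2\nu\epsilon})\log(1/\delta).$$
So (P1) and (P3) hold for small $u$ and large $c_0$. For later use, note that $\|\lambda\|_1\le C\delta^{2+u}$. ∎

### Proof of Proposition 2.1

Let $\alpha=\nu\wedge2$, so that $\gamma_\nu=1/2+1/\alpha$. For large $b$, a sum of $b$ draws from $F$ exceeds $\tau b^{1/\alpha}$ in absolute value with probability at least $c$. For $\nu>2$ this is the central limit theorem. For $\nu\le2$ it follows from Lévy's inequality for independent symmetric variables, $\Pr(\max_i|X_i|>t)\le2\Pr(|\sum_iX_i|>t)$ [12, Proposition 2.3].

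Form $\lfloor n/(2b)\rfloor$ disjoint windows of $2b$ sites. In each, consider the fraction of its $b$ pairs $(i,i+b)$ with $|\theta_{i+b}-\theta_i|>\sigma\tau b^{1/\alpha}$. Under the prior these fractions are independent, with mean at least $c$. By Hoeffding's inequality,
$$\pi(\|\theta/\sigma\|^2\le cn\tau^2b^{2/\alpha})\le e^{-cn/b}.$$
Take $b=\lceil\tau^{-1/\gamma_\nu+\epsilon}\rceil$ with $0<\epsilon<\min(1/\gamma_\nu,\alpha\zeta/2)$. Then $\tau^2b^{2/\alpha}\asymp\tau^{1/\gamma_\nu+2\epsilon/\alpha}$. So the set $B=\{\|\theta/\sigma\|^2\le4n\tau^{1/\gamma_\nu+\zeta}\}$ satisfies
$$\mathbb E\int_B\Lambda\,d\pi=\pi(B)\le e^{-cn/b}.$$

Choose $\gamma>\gamma_\nu$ with $1/\gamma>1/\gamma_\nu-\epsilon$, and put $s=\lceil n\tau^{1/\gamma}\rceil$. Corollary 2.1 applies with this $s$. Moreover $n\|\lambda\|_1\le Cs$ and $sH\prec n/b$. By (13) and (14), $\int\Lambda\,d\pi\ge e^{-CsH}$ with probability tending to one. Hence $\pi(B\mid y)\to0$. Step 2 gives $\pi(\sigma<\sigma^*/2\mid y)\to0$, which completes the proof. ∎

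### Proof of Proposition 2.2

We may take $\sigma^*=1$ and $\zeta<1$. Form $s'=\lfloor s/2\rfloor$ disjoint windows of $\lfloor(n-1)/s'\rfloor$ sites in $\{2,\dots,n\}$. Independently in each, place one spike at a uniform position, with height $a$ given by $a^2=2(1-\zeta/3)\log(n/s)$.

Within a window, the posterior weight of site $i$ is proportional to $e^{ay_i}$. The largest observation away from the spike exceeds the one at the spike by an amount that diverges in probability. So the posterior probability $\pi_0$ of the true position tends to zero. The Bayes risk is therefore $s'a^2(1-\mathbb E\pi_0)=(1-o(1))s'a^2$.

Projecting an estimator on the ball of radius $a\sqrt{s'}$ about the origin does not increase its loss, and bounds it by $4s'a^2$. The loss thus exceeds $(1-\zeta/3)s'a^2$ with probability at least $\zeta/12-o(1)$. This level is eventually above $(1-\zeta)s\log(n/s)$. ∎

### Proof of Theorem 3.1

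Put $\delta_m=(m/n)^b$, with $1/2<b<\gamma/(2\gamma_\nu)$ under (a) and $b=(1+u)/2$ under (b). Under (a), split $F$ at $\delta_m$ as in the proof of Corollary 2.1. In both cases the $m$th component satisfies (P1)–(P3) with $\delta=\delta_m$, uniformly in $m\le\bar s$. The explicit forms of the slabs give
$$c\lambda_m\le\lambda_{m'}\le C(m'/m)^C\lambda_m\qquad(m\le m').\tag{18}$$
They also show that the quantities $\Gamma^*$ for different $m$ agree up to $e^{O(s)}$.

Let $Q_m$ and $P_m$ be the measures $Q$ and $P$ for the $m$th component. The prior is proportional to $Q=\sum_m\varpi_mQ_m$, with $e^{-2m}\le\varpi_m\le e^{-m}$. Under (a) this uses $n\|\lambda_m\|_1=o(m)$.

Let $L=\log(n/s)$ and $m^*=\min(\bar s,\lceil sL^2\rceil)$. We use the earlier notation with $\delta=\delta_{m^*}$ and $\lambda=\lambda_{m^*}$. Then $\delta^2\le s/n$ and $H\asymp L$, so $sH\prec n$. The corresponding $R_n$ is asymptotic to the value in the theorem.

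Every component with $m\le m^*$ satisfies (P1) with this $\delta$. Hence Lemma A.1 holds for the subprobability $P=\sum_{m\le m^*}\varpi_mP_m$. Define $Q_\circ$ and $Z$ with this $P$. Then (14) holds because $P\ge e^{-2s}P_s$. By (18),
$$\sum_{m\le m^*}\varpi_mQ_m\le C^kQ_\circ,\qquad Q\ge e^{-2s}H^{-Ck}\,\pi(d\sigma)P_s(dW)f_\theta(\xi_1)\mu(d\xi).\tag{19}$$

We next recover (13). Let $Z_M(\sigma,W)$ be the integral of $\Lambda_0f_\theta\,d\mu$ over the section of $A_M$. We claim that
$$Z_{2M}(\sigma,W)\le e^{o(sH)}Z_{4M}(\sigma,W')\qquad\text{whenever }k(\bar W')\le sH^{-1/4}.\tag{20}$$
We may assume the left side is nonzero, so the jump set $T$ of $\bar W-\bar W'$ has size $o(s)$. For $\xi$ with jump set $S$, let $B_i$ be the block starting at $i$ in the partition given by $S\cup T$. Put
$$\xi'=\xi+\bar W-\bar W'+\sum_{i\in T\setminus S}a_i1_{B_i},\qquad|a_i|\le\delta.$$
Then $\xi_1'=\xi_1$, and the residual $h'$ of $\xi'$ under $W'$ satisfies $\|h'-h\|^2\le s$. So $\xi'$ lies in the section of $A_{4M}$, and $\Lambda_0$ changes by a factor $e^{o(sH)}$.

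The map from the levels of $\xi$ and the $a_i$ to the levels of $\xi'$ is injective with unit Jacobian. Each jump in $S\setminus T$ changes by at most $2\delta$, which costs a constant factor in the density. Each point of $T$ costs at most $e^{CH}$ in density and volume, by (P2) and (5). At most $2^{|T|}$ sets $S$ have the same union with $T$. These facts prove (20).

Now apply the Jensen argument of Step 1 on $A_{4M}$ to the lower bound in (19). Under $P_s$, the condition on $W'$ in (20) has probability tending to one. So (20) gives (13).

Step 2 is unchanged, since its bounds are uniform in $m$ and $Q$ has total mass at most $e^{o(n)}$.

For $m>m^*$, apply (15) to the $m$th component, with its own $\delta_m$ and with $s_m=s\vee\lceil n\delta_m^2\rceil$ in place of $s$. Since $b>1/2$, we have $s_m\log(1/\delta_m)\le2sH+o(m)$, uniformly in $m$. Therefore
$$\sum_{m>m^*}\varpi_m\,\mathbb E\Big[1_\Omega\int_{|\beta-1|\le\epsilon_n}\Lambda\,dQ_m\Big]\le\Gamma^*e^{CsH-sL^2/2}.$$
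By (13) and (14), $\pi(m>m^*\mid y)\to0$. On $\{m\le m^*\}$, Steps 3–6 use the prior only through Lemma A.1, (13), (14) and the upper bound in (19). They apply without change. ∎
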